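\documentclass[twocolumn,amsthm]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{mathrsfs}
\usepackage{enumitem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\scrL}{\mathscr{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}
\title{Optimal Synchronization of Dissipative Systems by Rotating Nondegenerate Additive White Noise}
\author{Claude}
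\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks which stochastic systems can be synchronized by common white noise if the noise may first be rotated by a state-dependent orthogonal matrix.
Such a rotation uses no additional randomness and does not change the law of any single trajectory.
We consider systems on $\bbR^n$, $n\geq2$, with nondegenerate additive noise and a smooth drift whose dissipation at infinity is at least quadratic and dominates its Jacobian.
We prove that the supremum of the achievable almost sure exponential synchronization rates equals the stationary mean of the logarithmic norm of the negative Jacobian, and that this number is always positive.
Hence every such system, chaotic or not and however weak the noise, is synchronized by a smooth rotation field arbitrarily close to the identity.
This is a counterpart for diffusions of the road coloring theorem.
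The proof constructs a Finsler structure and also yields exponential decay of a small moment of the distance.
In the plane, the formula extends to isotropic noise whose intensity varies on a bounded set.
There it can be negative, in which case no rotation synchronizes the system.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Contraction theory infers the mutual convergence of trajectories from an inequality for infinitesimal displacements \cite{LS98,FS14}.
Koo, Lee, and Shim \cite{KLS26} recently developed this theory for It\^o stochastic differential equations (SDEs) driven by common noise.
They characterized contraction in a given Finsler distance by a differential condition, and used it to certify noise-induced synchronization in a scalar double-well potential.
Their work leads to an existence question: which systems can common noise synchronize, and how fast?

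The answer depends on the dimension.
On the real line, order preservation lets additive noise synchronize even a bistable system \cite{CF98}.
In higher dimensions, the general results require further information, such as a negative Lyapunov exponent \cite{FGS17} or a negative Feynman--Kac eigenvalue \cite{Mon26}.
Some such condition is unavoidable, since additive noise makes a planar oscillator with strong shear chaotic \cite{CE23,Bax24}.

These results take the noise matrix $\sigma$ as given.
However, the law of a trajectory depends only on $\sigma\sigma^\top$, whereas the differential condition of \cite{KLS26} depends on $\sigma$ itself.
It is well known that SDEs with the same generator can have different stability properties \cite{Bax86,BCLR24}, and the geometry behind this is described in \cite{ELL}.
Wu \cite{Wu26} uses infinitesimal rotations of the noise to improve a mean-square criterion for Wasserstein contraction.
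Gess, Gvalani, and Hu \cite[Sec.~3.3]{GGH26} ask whether a given diffusion matrix has a square root that synchronizes, and treat an example by means of additional noise channels.

The present paper answers this question for nondegenerate additive noise, without additional channels, and determines the optimal rate.
Let $n\geq2$, let $s>0$, and let $f$ be a smooth drift on $\bbR^n$ that is dissipative in the sense of Hypothesis~\ref{hyp:drift} below.
Consider all SDEs $dx=f(x)dt+sR(x)dW_t$ with smooth $R:\bbR^n\to SO(n)$.
They share one invariant measure $\nu$, with density $\varrho$.
We prove that the supremum of their almost sure exponential synchronization rates is
\begin{equation*}
\lambda_\star=\int\mu(-\partial_xf)\,d\nu\;\geq\;\frac{s^2}{2n}\int|\nabla\ln\varrho|^2d\nu\;>\;0,
\end{equation*}
where $\mu$ is the Euclidean logarithmic norm.
Every smaller positive rate is attained with $R$ uniformly close to the identity.
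The classical contraction estimate involves the \emph{least} contracting direction of the Jacobian at each point; the optimal rate involves the \emph{most} contracting one.
For $n=2$, we also allow $s$ to vary on a bounded set.
The formula for $\lambda_\star$ persists, but its positivity can fail, and we give a system that no rotation synchronizes.

The result has a well-known finite analogue.
Consider an irreducible aperiodic finite Markov chain driven by uniformly distributed symbols.
The road coloring theorem, conjectured in \cite{AGW77} and proved in \cite{Tra09}, states that one can permute the symbols at each state so that all copies of the chain reading the same symbols coalesce.
A rotation field is the corresponding relabeling of Gaussian increments.
Our proof does not use the finite theorem.

The closest mechanism in the literature is that of Arnold, Crauel, and Wihstutz \cite{ACW83}, who stabilize any linear system with negative trace by noise that mixes directions.
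That noise changes the law of the trajectories.
Here the direction of a displacement must be steered with the law held fixed, and for $n\geq3$ steering generally creates expansion.
The main work is to make this expansion arbitrarily small.
We borrow small rapid oscillations from Nash \cite{Nash54}, correctors from homogenization \cite{BLP78}, and a local-to-global argument from \cite{HMS11}.

Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:rate} states and proves the main theorem, and Section~\ref{sec:special} specializes it.
Section~\ref{sec:discussion} relates it to contraction in a distance, gives the counterexample, and shows that the state can be recovered from the noise.
Section~\ref{sec:application} treats two chaotic systems, and Section~\ref{sec:conclusion} lists open problems.

\textit{Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm.
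The logarithmic norm $\mu(A)$ is the largest eigenvalue of $(A+A^\top)/2$.
The standard basis vectors are $\bfe_i$, and $a\wedge b\coloneqq\min\{a,b\}$.
Smooth means $C^\infty$.
The positive constants $c$ and $C$ may change from line to line, and $C_n$ denotes such a constant depending only on $n$.

\section{Problem Setup}
\label{sec:setup}

This section describes the rotated systems, the standing hypotheses, and the notion of synchronization.

\subsection{System and Rotation Fields}

Let $n\geq2$. A \emph{rotation field} is a smooth map $R:\bbR^n\to SO(n)$.
We study the It\^o SDE
\begin{equation}
\label{eqn:sde}
dx=f(x)dt+s(x)R(x)dW_t,
\end{equation}
where $f:\bbR^n\to\bbR^n$ and $s:\bbR^n\to(0,\infty)$ are smooth and $W_t$ is an $n$-dimensional Wiener process.
By L\'evy's characterization, $\tilde W_t\coloneqq\int_0^tR(x)dW$ is again a Wiener process.
Thus, for every $R$, a solution of \eqref{eqn:sde} is a diffusion with generator
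\begin{equation*}
\scrA\coloneqq f^\top\nabla+\tfrac12s^2\Delta .
\end{equation*}
Conversely, every smooth $n\times n$ matrix field $\sigma$ with $\sigma\sigma^\top=s^2I$ has the form $sR$, up to a constant reflection that can be absorbed into $W$.

\begin{hypothesis}
\label{hyp:noise}
Either $s$ is constant, or $n=2$ and $s$ is constant outside a ball.
\end{hypothesis}

\begin{hypothesis}
\label{hyp:drift}
There exist $r_*>0$ and a function $H(x)=\frac12(x-x_*)^\top P(x-x_*)$, with $P\succ0$, such that
\begin{equation*}
\liminf_{|x|\to\infty}\frac{-\partial_xH\,f}{|x|^2}>0,\qquad
\lim_{|x|\to\infty}\frac{m(x)}{-\partial_xH\,f}=0,
\end{equation*}
where $m(x)\coloneqq1+\sup_{|x'-x|\leq r_*}\|\partial_xf(x')\|$.
\end{hypothesis}

Hypothesis~\ref{hyp:drift} places no restriction on $f$ in any bounded region.
Put $w\coloneqq c_0-\partial_xH\,f$, with $c_0$ so large that $w\geq1$. Then
\begin{equation}
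\label{eqn:w}
|\scrA H+w|\leq C,\quad|\nabla H|^2\leq Cw,\quad m=o(w),
\end{equation}
and $w\to\infty$ as $|x|\to\infty$.
The standard Lyapunov theory of elliptic diffusions \cite[Chs.~3--4]{Kha12}, \cite{MT93} therefore gives the following facts.
Solutions of \eqref{eqn:sde} are global.
There is a unique invariant probability measure $\nu$, it has a smooth positive density $\varrho$, and $w,m\in L^1(\nu)$.
From every initial condition, the time average of a continuous $\nu$-integrable function converges almost surely (a.s.) to its $\nu$-mean.

\subsection{Synchronization and Finsler Structures}

Let $x_1(t)$ and $x_2(t)$ solve \eqref{eqn:sde} with the same $W$ and with $x_i(0)=\xi_i$, and write $z\coloneqq x_2-x_1$.
The It\^o coefficients of $\ln|z|$ are bounded while both trajectories remain in a bounded set.
Hence $z$ never vanishes if $\xi_1\neq\xi_2$.
We use the terminology of \cite[Sec.~6.1]{KLS26}, with the Euclidean distance.

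\begin{definition}
System \eqref{eqn:sde} is \emph{almost surely incrementally exponentially stable (AS-IES)} with rate $\lambda>0$ if, for all $\xi_1\neq\xi_2$,
\begin{equation*}
\limsup_{t\to\infty}\frac{\ln|z(t)|}{t}\leq-\lambda\quad\text{a.s.}
\end{equation*}
\end{definition}

It is convenient to work with logarithms of Finsler structures.
As in \cite{KLS26}, convexity is not required.

\begin{definition}
A \emph{log-Finsler function} is a smooth function $\Phi$ on $\bbR^n\times(\bbR^n\setminus\{0\})$ such that $\Phi(x,av)=\Phi(x,v)+\ln a$ for all $a>0$.
\end{definition}

\section{The Optimal Synchronization Rate}
\label{sec:rate}

\subsection{Differential Characterization}

Define the skew-symmetric matrix
\begin{equation*}
Q(x,v)\coloneqq\Big(\sum_iv_i\,\partial_{x_i}R(x)\Big)R(x)^\top .
\end{equation*}
The variational dynamics of \eqref{eqn:sde} are
\begin{equation*}
dv=\partial_xf\,v\,dt+\big((\partial_xs\,v)I+sQ\big)d\tilde W_t .
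\end{equation*}
Let $\scrL_R$ be the generator of $(x,v)$. Since $Q+Q^\top=0$,
\begin{equation}
\label{eqn:generator}
\begin{aligned}
\scrL_R\Phi=\scrL_I\Phi&+s^2\sum_{i,j}Q_{ij}\,\partial_{v_i}\partial_{x_j}\Phi\\
&+\frac{s^2}{2}\tr\big(QQ^\top\partial_v^2\Phi\big),
\end{aligned}
\end{equation}
where $\scrL_I$ corresponds to $R\equiv I$.
For constant $s$, we have $\scrL_I\Phi=\scrA\Phi+\partial_v\Phi\,\partial_xf\,v$.
If $\Phi$ is log-Finsler, all terms in \eqref{eqn:generator} are homogeneous of degree zero in $v$, so we may always take $|v|=1$.

To see what a rotation can do, let $s$ be constant. For $|v|=1$,
\begin{equation}
\label{eqn:heuristic}
\scrL_R\ln|v|=v^\top\partial_xf\,v+\frac{s^2}{2}\big(\|Q\|_F^2-2|Qv|^2\big).
\end{equation}
The last bracket is the squared Frobenius norm of the block of $Q$ on $v^\perp$, so it is nonnegative.
A rotation can therefore help only by changing the direction of $v$.
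At best, it holds $v$ along a minimizer of $v^\top\partial_xf\,v$ while the last term stays negligible.
This suggests the rate
\begin{equation}
\label{eqn:star}
\lambda_\star\coloneqq\int_{\bbR^n}\mu\big(-\partial_xf(x)\big)\,d\nu(x).
\end{equation}
It is not evident that this rate can be approached.
Steering requires $Q$ to be large, and $Q$ must be the derivative of a single field $R(x)$ that has no access to $v$.
Nevertheless, \eqref{eqn:star} is exact, even for trajectories that start far apart.

\begin{theorem}
\label{thm:main}
Let $n\geq2$, and suppose that Hypotheses~\ref{hyp:noise} and~\ref{hyp:drift} hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $0<\lambda<\lambda_\star$ and $\varepsilon>0$.
There is a rotation field $R$, with $\sup_x\|R(x)-I\|\leq\varepsilon$ and $R=I$ outside a ball, for which \eqref{eqn:sde} is AS-IES with rate $\lambda$.
For the same $R$, there exist $p\in(0,1)$ and $C,c>0$ such that
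\begin{equation}
\label{eqn:moment}
\bbE|z(t)|^p\leq Ce^{-ct}e^{\varepsilon H(\xi_1)+\varepsilon H(\xi_2)}|\xi_1-\xi_2|^p
\end{equation}
for all $t\geq0$ and $\xi_1,\xi_2\in\bbR^n$.
\item For every rotation field and all $\xi_1\neq\xi_2$,
\begin{equation*}
\limsup_{t\to\infty}\frac{\ln|z(t)|}{t}\geq-\lambda_\star\quad\text{a.s. on }\{z(t)\to0\}.
\end{equation*}
In particular, no rotation field makes \eqref{eqn:sde} AS-IES with a rate greater than $\lambda_\star$.
\item If $s$ is constant, then
\begin{equation*}
\lambda_\star\geq\frac{s^2}{2n}\int|\nabla\ln\varrho|^2d\nu>0 .
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
The three parts are proved in Section~\ref{sec:proof}.
\end{proof}

We first comment on the scope of the theorem.
\begin{enumerate}[label=(\roman*),nosep]
\item Under its hypotheses, some rotation field makes the system AS-IES if and only if $\lambda_\star>0$, and this is always so for constant $s$.
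We make no claim that the rate $\lambda_\star$ itself is attained.
\item For constant $s$ and $R\equiv I$, the usual logarithmic-norm estimate guarantees only the rate $-\int\mu(\partial_xf)d\nu$ for infinitesimal displacements, and this number may be negative.
In \eqref{eqn:star}, the minus sign has moved inside $\mu$.
\item Each copy of the system uses only its own state and the shared noise. No communication takes place.
\item The field $R$ is close to $I$, but its derivative is in general large.
The rate $\lambda$ is asymptotic and does not bound the duration of the transient.
The constants in \eqref{eqn:moment} are not explicit.
\item The proof produces a Finsler structure satisfying the differential condition of \cite[Sec.~3]{KLS26} with an exponent smaller than one.
The integration along curves used there needs an exponent at least one, so we pass to finite distances by a different argument.
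\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsubsection*{Sufficiency}

We divide the proof of part (a) into four steps:
\begin{itemize}[nosep]
\item \textit{Step 1:} Steering by oscillating rotations
\item \textit{Step 2:} A Finsler structure adapted to the steering
\item \textit{Step 3:} The differential inequality
\item \textit{Step 4:} Synchronization of arbitrary trajectories
\end{itemize}

\textit{Step 1:}
For orthonormal vectors $k,\ell\in\bbR^n$, define
\begin{equation*}
\scrG_{k,\ell}\coloneqq(k^\top v)^2(\partial_k^2+\partial_\ell^2),
\end{equation*}
where $\partial_k$ and $\partial_\ell$ are directional derivatives in $v$.
This operator generates a planar Brownian motion that slows down as $k^\top v$ approaches zero.
A \emph{steering operator} is a finite sum
\begin{equation*}
\scrG=\sum_{\alpha=1}^{\alpha_0}a_\alpha(x)^2\,\scrG_{k_\alpha,\ell_\alpha},\qquad a_\alpha\in C_c^\infty(\bbR^n).
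\end{equation*}
Any such operator can be emulated by a small rotation.

\begin{lemma}
\label{lem:oscillation}
Let $\scrG$ be a steering operator, $\Phi$ a log-Finsler function, and $\varepsilon>0$.
There exist a rotation field $R$ with $\sup_x\|R-I\|\leq\varepsilon$ and a log-Finsler function $\tilde\Phi$ such that
\begin{equation*}
\scrL_R\tilde\Phi\leq\scrL_I\Phi+\scrG\Phi+\varepsilon ,
\end{equation*}
and $R=I$, $\tilde\Phi=\Phi$ for $x$ outside a ball.
\end{lemma}

\begin{proof}
Put $J_\alpha\coloneqq k_\alpha\ell_\alpha^\top-\ell_\alpha k_\alpha^\top$ and $\kappa_\alpha\coloneqq\alpha k_\alpha$.
For large $N$, let
\begin{equation}
\label{eqn:RN}
R\coloneqq\exp\Big(\sum_\alpha\frac{2a_\alpha(x)}{N\alpha\,s(x)}\sin(N\kappa_\alpha^\top x)J_\alpha\Big).
\end{equation}
Then $R=I+O(1/N)$ and, uniformly in $x$ and $|v|=1$,
\begin{equation*}
sQ=\sum_\alpha2a_\alpha\cos(N\kappa_\alpha^\top x)(k_\alpha^\top v)J_\alpha+O(1/N).
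\end{equation*}
Insert this into \eqref{eqn:generator}, expand the products of cosines, and use $J_\alpha J_\alpha^\top=k_\alpha k_\alpha^\top+\ell_\alpha\ell_\alpha^\top$.
This gives
\begin{equation*}
\scrL_R\Phi=\scrL_I\Phi+\scrG\Phi+\sum_\kappa g_\kappa\cos(N\kappa^\top x)+O(1/N).
\end{equation*}
Here $\kappa$ runs over $\kappa_\alpha$, $2\kappa_\alpha$, and $\kappa_\alpha\pm\kappa_{\alpha'}$ with $\alpha\neq\alpha'$.
None of these vanishes, because $|\kappa_\alpha|=\alpha$.
The functions $g_\kappa(x,v)$ are smooth, independent of $N$, compactly supported in $x$, and homogeneous of degree zero in $v$.
Define
\begin{equation*}
\tilde\Phi\coloneqq\Phi+\sum_\kappa\frac{2g_\kappa(x,v)}{N^2s^2|\kappa|^2}\cos(N\kappa^\top x).
\end{equation*}
On the support of the correction and for $|v|=1$, the coefficients of $\scrL_R$ are bounded uniformly in $N$.
The only term of $\scrL_R$ with two $x$-derivatives is $\frac12s^2\Delta_x$.
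Hence $\scrL_R(\tilde\Phi-\Phi)=-\sum_\kappa g_\kappa\cos(N\kappa^\top x)+O(1/N)$, and it suffices to take $N$ large.
\end{proof}

\textit{Step 2:}
In the plane, $\scrG_{k,\ell}\ln|v|=0$, so steering costs nothing.
For $n\geq3$ this fails, as \eqref{eqn:heuristic} indicates.
We replace the Euclidean norm by norms that measure the steered components in the $1$-norm.

Let $n\geq3$ and $\delta,\eta\in(0,1]$.
Let $E$ be an orthonormal set of $n-1$ or $n-2$ vectors, and put $\delta_E\coloneqq\delta$ in the first case and $\delta_E\coloneqq2$ in the second.
Let $v_Z$ be the orthogonal projection of $v$ onto $Z\coloneqq E^\perp$, and define
\begin{align*}
\tau(v)&\coloneqq\sum_{k\in E}\sqrt{(k^\top v)^2+\eta^2|v|^2},\\
\Phi_E(v)&\coloneqq\ln\Big(\sqrt{|v_Z|^2+\tau(v)^2}+\delta_E\,\tau(v)\Big).
\end{align*}

\begin{lemma}
\label{lem:norm}
There is $c_\delta>0$, depending only on $n$ and $\delta$, such that the following hold for $|v|=1$.
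\begin{enumerate}[label=(\alph*),nosep]
\item For all $k\in E$ and all unit vectors $\ell\in Z$,
\begin{equation*}
\scrG_{k,\ell}\Phi_E\leq-c_\delta(k^\top v)^2+C_n\eta .
\end{equation*}
\item $|\partial_v\Phi_E|\leq C_n$. If $\dim Z=1$, then also
\begin{equation*}
|\partial_v\Phi_E-v^\top|\leq C_n\big(\delta+\eta+\dist(v,Z)\big).
\end{equation*}
\item If $E_0\subseteq E$ has $n-2$ elements, then
\begin{equation*}
|\Phi_E|\leq C_n\big(\delta+\eta+\dist(v,E_0^\perp)\big).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in Z$ and $\tau\geq0$, let $r\coloneqq(|y|^2+\tau^2)^{1/2}$, $G\coloneqq r+\delta_E\tau$, and $\phi(y,\tau)\coloneqq\ln G$.
Then $\Phi_E(v)=\phi(v_Z,\tau(v))$.
For $|v|=1$ we have $1\leq r\leq G\leq C_n$, so the derivatives of $\phi$ up to order two are bounded by $C_n$.

(a) Let $b\coloneqq((\ell^\top y)^2+\tau^2)/r^2\in[0,1]$. We have
\begin{align*}
(\partial_\tau^2+\partial_\ell^2)G&=(2-b)/r,\\
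(\partial_\tau G)^2+(\partial_\ell G)^2&=b+2\delta_E\tau/r+\delta_E^2,
\end{align*}
and therefore
\begin{equation*}
G^2(\partial_\tau^2+\partial_\ell^2)\phi=2(1-b)-b\,\delta_E\tau/r-\delta_E^2 .
\end{equation*}
If $\dim Z=1$, then $b=1$ and the right-hand side is at most $-\delta^2$.
If $\dim Z=2$, it is at most $-2$.
Thus $(\partial_\tau^2+\partial_\ell^2)\phi\leq-c_\delta$.

Let $t_k$ be the summand of $\tau(v)$ indexed by $k$, so that $t_k\geq\eta$ and $t_k\geq|k^\top v|$.
Its first and second derivatives along any unit vector orthogonal to $k$ are bounded by $\eta$.
Along $k$, with $\omega\coloneqq1-(k^\top v)^2$,
\begin{align*}
(\partial_kt_k)^2&=(1+\eta^2)(1-\eta^2\omega/t_k^2),\\
\partial_k^2t_k&=(1+\eta^2)\eta^2\omega/t_k^3 .
\end{align*}
It follows that $|\partial_v\tau|\leq C_n$, and that each of
\begin{equation*}
\partial_\ell\tau,\quad\partial_\ell^2\tau,\quad(k^\top v)^2\partial_k^2\tau,\quad(k^\top v)^2\big((\partial_k\tau)^2-1\big)
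\end{equation*}
is bounded by $C_n\eta$ in absolute value.
By the chain rule, $\scrG_{k,\ell}\Phi_E$ differs from $(k^\top v)^2(\partial_\tau^2+\partial_\ell^2)\phi$ by at most $C_n\eta$.

(b) We have
\begin{equation*}
\partial_v\Phi_E=\frac1G\Big(\frac{v_Z^\top+\tau\,\partial_v\tau}{r}+\delta_E\,\partial_v\tau\Big).
\end{equation*}
Both claims follow, since $\tau$, $r-1$, $G-1$, and $|v-v_Z|$ are at most $C_n(\eta+\dist(v,Z))$.

(c) If $\eta=0$ and $v\in E_0^\perp$ is a unit vector, then $r=1$ and $\delta_E\tau\leq\delta$, so $0\leq\Phi_E\leq\delta$.
Moreover, $\Phi_E$ is $C_n$-Lipschitz in $(v,\eta)$ for $|v|=1$ and $\eta\in[0,1]$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}
\label{lem:core}
For every $\lambda<\lambda_\star$, there exist a steering operator $\scrG$, a log-Finsler function $\Phi$ that is independent of $x$ outside a ball, and a continuous function $q$ with $|q|\leq Cm$, such that
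\begin{equation*}
\scrL_I\Phi+\scrG\Phi\leq q(x),\qquad\int q\,d\nu<-\lambda .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$.
By continuity of $\partial_xf$ and the Vitali covering theorem, there are finitely many disjoint closed balls $B_\beta$, with union $B$, and unit vectors $\ell_\beta$ such that
\begin{equation*}
\ell_\beta^\top\partial_xf\,\ell_\beta\leq-\mu(-\partial_xf)+\epsilon\quad\text{on }B_\beta
\end{equation*}
and $\int_{\bbR^n\setminus B}m\,d\nu\leq\epsilon$.
Choose slightly larger concentric balls $B_\beta'$ that are still disjoint.
We will arrange that
\begin{equation}
\label{eqn:goal}
\scrL_I\Phi+\scrG\Phi\leq
\begin{cases}
\ell_\beta^\top\partial_xf\,\ell_\beta+\epsilon,&x\in B_\beta,\\
C_nm,&x\notin B.
\end{cases}
\end{equation}
This suffices.
Indeed, take a continuous $\psi:\bbR^n\to[0,1]$ with $\psi=1$ outside $B$ and $\int m\psi\,d\nu\leq2\epsilon$, and put $q\coloneqq-\mu(-\partial_xf)+2\epsilon+(C_n+1)m\psi$.
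Then $q$ dominates the right-hand side of \eqref{eqn:goal}, and $\int q\,d\nu<-\lambda$ if $\epsilon$ is small.

Below, $|v|=1$, and we use the elementary bound
\begin{equation}
\label{eqn:direction}
v^\top\partial_xf\,v\leq\ell_\beta^\top\partial_xf\,\ell_\beta+2m\dist(v,\bbR\ell_\beta).
\end{equation}

\emph{The case $n=2$.}
Let $k_\beta\perp\ell_\beta$ be a unit vector, and let $\chi_\beta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B_\beta$ and supported in $B'_\beta$.
Let $\vartheta_\beta$ be the angle from $\ell_\beta$ to $v$, and put $u_\beta\coloneqq(\sin^2\vartheta_\beta+\eta^2)^{1/2}$ with $\eta\in(0,1]$.
Then
\begin{equation*}
\scrG_{k_\beta,\ell_\beta}u_\beta=\sin^2\vartheta_\beta\,\frac{d^2u_\beta}{d\vartheta_\beta^2}\leq\eta-\tfrac12\sin^4\vartheta_\beta .
\end{equation*}
For $M,K>0$, define
\begin{align*}
\Phi&\coloneqq\ln|v|+\frac{M}{K^2}\sum_\beta\chi_\beta u_\beta,\\
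\scrG&\coloneqq K^2\sum_\beta\chi_\beta^2\,\scrG_{k_\beta,\ell_\beta}.
\end{align*}
Since $\ln|v|$ is harmonic, $\scrG\ln|v|=0$ and $\scrL_I\ln|v|=v^\top\partial_xf\,v$, even for nonconstant $s$.
For fixed $M$ and $\eta$, we obtain
\begin{align*}
\scrL_I\Phi+\scrG\Phi\leq v^\top\partial_xf\,v&-\frac M2\sum_\beta\chi_\beta^3\sin^4\vartheta_\beta\\
&+M\eta+O(K^{-2}).
\end{align*}
Choose $M$ so that $2md-Md^4/2\leq\epsilon/3$ for all $x\in B$ and $d\geq0$.
Then choose $\eta$ small and finally $K$ large.
In view of \eqref{eqn:direction}, this gives \eqref{eqn:goal}.

\emph{The case $n\geq3$.}
Now $s$ is constant.
A \emph{frame} $(E,\ell)$ consists of an orthonormal set $E$ of $n-1$ vectors and a unit vector $\ell\perp E$.
A \emph{move} from $(E,\ell)$ to $(E',\ell')$ keeps a subset $E_0\subset E$ of $n-2$ vectors and rotates the other two vectors of the frame within the plane $E_0^\perp$.
Fix a reference frame.
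For each $\beta$, a sequence of $n-1$ moves leads from it to a frame with $\ell=\pm\ell_\beta$: the $i$-th move makes the $i$-th vector of $E$ orthogonal to $\ell_\beta$, and later moves keep this vector.

Write $\scrG_{E,\ell}\coloneqq\sum_{k\in E}\scrG_{k,\ell}$.
To each move, associate the following six pairs of a function and an operator:
\begin{equation*}
\begin{aligned}
&(\Phi_E,\scrG_{E,\ell})\to(\Phi_E,\scrG_{E_0,\ell})\to(\Phi_{E_0},\scrG_{E_0,\ell})\to\\
&(\Phi_{E_0},\scrG_{E_0,\ell'})\to(\Phi_{E'},\scrG_{E_0,\ell'})\to(\Phi_{E'},\scrG_{E',\ell'}).
\end{aligned}
\end{equation*}
Consecutive pairs share either the function or the operator.
Hence, if $(\Phi_i,\scrG_i)$ and $(\Phi_j,\scrG_j)$ are equal or consecutive, then $(\Phi_j,\scrG_i)$ is itself one of the six pairs.
With $d\coloneqq\dist(v,E_0^\perp)$, so that $d^2=\sum_{k\in E_0}(k^\top v)^2$, Lemma~\ref{lem:norm} gives
\begin{equation}
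\label{eqn:pairs}
\begin{aligned}
\scrG_i\Phi_j&\leq-c_\delta d^2+C_n\eta,\\
|\Phi_j|&\leq C_n(\delta+\eta+d).
\end{aligned}
\end{equation}

For each $\beta$, concatenating these lists yields a chain of pairs that starts with the pair of the reference frame.
Choose smooth functions $\chi_j$, one for each position in the chains and a single one for their common starting pair, with $\sum_j\chi_j^2=1$.
We let them run through the $\beta$-th chain as $x$ crosses the shell $B_\beta'\setminus B_\beta$ inward.
Precisely, only the starting pair is present outside $\bigcup B'_\beta$; only the last pair of the $\beta$-th chain is present in a neighborhood of $B_\beta$; and every point lies in the supports of at most two $\chi_j$, which are then consecutive.
Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on $\bigcup B_\beta'$. Define
\begin{equation*}
\Phi\coloneqq\sum_j\chi_j^2\Phi_j,\qquad\scrG\coloneqq K^2\chi^2\sum_j\chi_j^2\scrG_j .
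\end{equation*}
Then
\begin{equation*}
\scrL_I\Phi=\sum_j\scrA(\chi_j^2)\Phi_j+\sum_j\chi_j^2\,\partial_v\Phi_j\,\partial_xf\,v .
\end{equation*}
For a constant $C'$ independent of $\delta$, $\eta$, and $K$, put
\begin{equation*}
\mathcal E(d)\coloneqq C'(\delta+\eta+d)-c_\delta K^2d^2+C_nK^2\eta .
\end{equation*}
If $C'$ is large enough, $\scrL_I\Phi+\scrG\Phi$ has the following upper bounds.
\begin{itemize}[nosep]
\item On $B_\beta$, it is at most $\ell_\beta^\top\partial_xf\,\ell_\beta+\mathcal E(d)$ with $d=\dist(v,\bbR\ell_\beta)$, by Lemma~\ref{lem:norm}-(a),(b) and \eqref{eqn:direction}.
\item On a shell, it is at most $C_nm+\mathcal E(d)$, by \eqref{eqn:pairs} and Lemma~\ref{lem:norm}-(b). Here $d$ refers to a move that contains the pairs present at $x$.
\item Elsewhere, it is at most $C_nm+\mathcal E(0)$, by Lemma~\ref{lem:norm}-(a),(b).
\end{itemize}
Finally,
\begin{equation*}
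\sup_{d\geq0}\mathcal E(d)\leq C'(\delta+\eta)+\frac{C'^2}{4c_\delta K^2}+C_nK^2\eta .
\end{equation*}
Choosing first $\delta$ small, then $K$ large, and then $\eta$ small makes this at most $\epsilon$.
Since $m\geq1$, we obtain \eqref{eqn:goal}.
\end{proof}

\textit{Step 3:}
Fix $0<\lambda<\lambda_\star$ and $\varepsilon>0$.
Take $\scrG$, $\Phi$, and $q$ from Lemma~\ref{lem:core}, and choose $\varepsilon'\in(0,\varepsilon]$ with $\int(q+\varepsilon'+\lambda)d\nu<0$.
Lemma~\ref{lem:oscillation} gives $R_1$ and $\tilde\Phi$ with $\scrL_{R_1}\tilde\Phi\leq q+\varepsilon'$.
Lemma~\ref{lem:weight} in the Appendix, applied to $q+\varepsilon'+\lambda$, gives $\gamma>0$ and a smooth $h$, equal to $\gamma H$ outside a ball, such that $\Psi\coloneqq\tilde\Phi+h$ satisfies $\scrL_{R_1}\Psi\leq-\lambda-cw$.

We make one more modification, which will allow distant trajectories to approach each other.
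Choose $r_1>1$ such that $R_1=I$ and $s$ is constant for $|x|\geq r_1-1$.
Let $\theta$ be smooth, positive for $r_1-1<|x|<r_1$, and zero elsewhere. Set
\begin{equation}
\label{eqn:twist}
R\coloneqq R_1\exp(\theta A),\qquad A(x)\coloneqq x\bfe_1^\top-\bfe_1x^\top .
\end{equation}
If $\theta$ is small enough in $C^1$, then $\|\theta A\|\leq1$, $\|R-I\|\leq\varepsilon$, and \eqref{eqn:generator} shows that, with a smaller $c>0$,
\begin{equation}
\label{eqn:differential}
\scrL_R\Psi\leq-\lambda-cw .
\end{equation}
For large $|x|$, we have $\Psi=\Phi_\infty(v)+\gamma H(x)$ with $\Phi_\infty$ independent of $x$.
In particular, $\Psi-\ln|v|-\gamma H$ is bounded.
The quadratic variation of $\Psi$ grows at a rate at most $Cw$, so $F\coloneqq e^\Psi$ satisfies $\scrL_RF^p\leq-p\lambda F^p$ for all small $p>0$.
This is the Finsler structure mentioned in item (v).

\textit{Step 4:}
Let $\scrL^{(2)}$ and $P_t$ be the generator and the semigroup of the pair $(x_1,x_2)$.
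Put $\Theta(x_1,x_2)\coloneqq\Psi(x_1,z)$, and let $\Gamma$ be the rate of its quadratic variation.
We claim that, for some $r_0\in(0,r_*]$,
\begin{equation}
\label{eqn:tube}
\scrL^{(2)}\Theta\leq-\lambda-cw(x_1),\qquad\Gamma\leq Cw(x_1)
\end{equation}
whenever $0<|z|\leq r_0$.
For large $|x_1|$ and $|z|\leq r_*$, the noise cancels in $dz$.
Then $\scrL^{(2)}\Theta\leq Cm+\gamma\scrA H$ and $\Gamma=\gamma^2s^2|\nabla H|^2$, so \eqref{eqn:tube} follows from \eqref{eqn:w}.
For $x_1$ in a bounded set, the coefficients of $dz$ differ from those of the variational dynamics at $v=z$ by $O(|z|^2)$.
By homogeneity, $\scrL^{(2)}\Theta=\scrL_R\Psi(x_1,z)+O(|z|)$ and $\Gamma$ is bounded, so \eqref{eqn:tube} follows from \eqref{eqn:differential}.

By \eqref{eqn:w}, there are $\gamma_1\in(0,\varepsilon]$ and $b>0$ such that $Y\coloneqq e^{\gamma_1H(x_1)}+e^{\gamma_1H(x_2)}$ satisfies $\scrL^{(2)}Y\leq-Y+b$. Hence
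\begin{equation}
\label{eqn:lyapunov}
P_tY\leq e^{-t}Y+b .
\end{equation}
Fix $p_0\in(0,1)$ with $p_0\gamma\leq\gamma_1$ and $p_0C\leq2c$, where $c$ and $C$ are those of \eqref{eqn:tube}.
Let $V$ be a constant multiple of $e^{p_0\Theta}$, extended by zero to the diagonal $\{z=0\}$.
Then $V$ is comparable to $|z|^{p_0}e^{p_0\gamma H(x_1)}$, and we normalize it so that $V>1$ for $|z|\geq r_0$.
By \eqref{eqn:tube}, $\scrL^{(2)}V\leq-p_0\lambda V$ on $\{0<V\leq1\}$.

Let $g$ be smooth, concave, and nondecreasing, with $g(u)=u$ on $[0,\frac12]$ and $g$ constant on $[1,\infty)$.
Put $D\coloneqq\sqrt{g(V)}\in[0,1]$. Off the diagonal,
\begin{equation}
\label{eqn:super}
\scrL^{(2)}D^2\leq-p_0\lambda D^2\,1_{\{V\leq1/2\}} .
\end{equation}
Thus $D^2$ and $D$ are bounded supermartingales along the pair, and $P_tD$ is nonincreasing in $t$.

We next show that, on the compact set $\mathcal K\coloneqq\{Y\leq4b\}$,
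\begin{equation}
\label{eqn:compact}
P_TD\leq\alpha D
\end{equation}
for some $T\geq2$ and $\alpha<1$.
By the maximal inequality, the probability that $V$ ever reaches $\frac12$ is at most $2D^2$.
Splitting according to whether this happens by time $1$, and using \eqref{eqn:super} otherwise, we get
\begin{equation*}
P_1D\leq e^{-p_0\lambda/2}D+2D^2 .
\end{equation*}
This proves \eqref{eqn:compact} on $\{D\leq d_0\}$ for some $d_0>0$.
By Lemma~\ref{lem:reach} in the Appendix, every pair off the diagonal enters $\{0<V<\frac12\}$ with positive probability.
So \eqref{eqn:super} gives $P_tD\leq(P_tD^2)^{1/2}<D$ at that pair for all large $t$.
The function $P_tD$ is continuous, since the coefficients are smooth and solutions are global.
Monotonicity in $t$ and compactness of $\mathcal K\cap\{D\geq d_0\}$ now give \eqref{eqn:compact}.

We combine \eqref{eqn:lyapunov} and \eqref{eqn:compact} as in \cite{HMS11}.
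Choose $\beta>0$ with $\alpha(1+\beta b)<1$, and let $\tilde D\coloneqq\sqrt{D(1+\beta Y)}$.
By \eqref{eqn:lyapunov}, the ratio $P_t(1+\beta Y)/(1+\beta Y)$ is always at most $1+\beta b$.
For $t=T$ and outside $\mathcal K$, it is at most $(1+2\beta b)/(1+4\beta b)<1$.
The Cauchy--Schwarz inequality therefore gives $P_T\tilde D\leq\alpha'\tilde D$ everywhere, for some $\alpha'<1$, and $P_t\tilde D\leq C\tilde D$ for all $t$.
Iterating, we obtain $P_t\tilde D\leq Ce^{-ct}\tilde D$.
With $p\coloneqq p_0/4$,
\begin{equation*}
c|z|^p\leq\tilde D\leq C|z|^pe^{\gamma_1H(x_1)+\gamma_1H(x_2)},
\end{equation*}
which proves \eqref{eqn:moment}.

The supermartingale $D$ converges almost surely, and its limit is zero because $D\leq\tilde D$.
Hence $z(t)\to0$, and \eqref{eqn:tube} applies after a finite random time.
By the ergodic theorem for $w(x_1)$, the martingale part of $\Theta$ has quadratic variation $O(t)$, and so it is $o(t)$ almost surely.
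It\^o's formula now gives $\limsup_t\Theta/t\leq-\lambda$.
Since $\ln|z|\leq\Theta+C$, part (a) follows.

\subsubsection*{Necessity}

We prove part (b).
The noise coefficient of $dz$ is $\Sigma\coloneqq s_2R(x_2)-s_1R(x_1)$, where $s_i\coloneqq s(x_i)$.
With $S\coloneqq R(x_2)R(x_1)^\top\in SO(n)$,
\begin{equation*}
\Sigma\Sigma^\top=(s_1^2+s_2^2)I-s_1s_2(S+S^\top).
\end{equation*}
If $n=2$, this is a multiple of $I$.
If $s_1=s_2$, the normal form of a rotation shows that its nonzero eigenvalues have even multiplicity.
In both cases, $\tr\Sigma\Sigma^\top\geq2\|\Sigma\|^2$.
The It\^o correction of $\ln|z|$ equals
\begin{equation*}
\frac{\tr\Sigma\Sigma^\top}{2|z|^2}-\frac{|\Sigma^\top z|^2}{|z|^4},
\end{equation*}
and is therefore nonnegative. Consequently,
\begin{equation*}
\ln\frac{|z(t)|}{|z(0)|}\geq\int_0^t\frac{z^\top(f(x_2)-f(x_1))}{|z|^2}\,du+M_t
\end{equation*}
for a continuous local martingale $M$.
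Being a time-changed Brownian motion, $M$ either converges or has $\limsup_tM_t=\infty$.
Thus $\limsup_tM_t/t\geq0$ almost surely.

For $r\in(0,r_*]$, let $\mu_r(x)\coloneqq\sup_{|x'-x|\leq r}\mu(-\partial_xf(x'))$, so that $|\mu_r|\leq m$.
If $z(t)\to0$, the integrand above is eventually at least $-\mu_r(x_1)$.
On this event, the ergodic theorem gives
\begin{equation*}
\limsup_{t\to\infty}\frac{\ln|z(t)|}{t}\geq-\int\mu_r\,d\nu\quad\text{a.s.}
\end{equation*}
Letting $r\downarrow0$ along a sequence proves part (b).

\subsubsection*{Positivity}

Let $s$ be constant.
Since $\mu(-\partial_xf)\geq-\frac1n\dv f$ and $\varrho$ is not constant, part (c) follows from
\begin{equation}
\label{eqn:fisher}
-\int\dv f\,d\nu=\frac{s^2}{2}\int|\nabla\ln\varrho|^2d\nu .
\end{equation}
Identities of this kind are well known (see, e.g., \cite{BBP22}); we verify this one under our hypotheses.
Let $\psi\in C_c^\infty(0,\infty)$ take values in $[0,1]$, and define $G$ by $G''(u)=\psi(u)/u$ and $G(0)=G'(0)=0$.
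Then $0\leq G(u)\leq Cu$ and $uG'(u)-G(u)=\int_0^u\psi\in[0,u]$.
The stationary Fokker--Planck equation $\scrA^*\varrho=0$ gives
\begin{equation*}
\scrA^*G(\varrho)=\frac{s^2}{2}\psi(\varrho)\frac{|\nabla\varrho|^2}{\varrho}+\Big(\int_0^\varrho\psi\Big)\dv f .
\end{equation*}
Integrate this against $\chi(H/r)$, where $\chi$ is a smooth nonincreasing cutoff with $\chi(0)=1$ and $r\geq1$.
By \eqref{eqn:w}, $|\scrA\chi(H/r)|\leq Cw/r$, so the left-hand side tends to zero as $r\to\infty$.
Letting $r\to\infty$ and then $\psi\uparrow1$ yields \eqref{eqn:fisher}, by monotone convergence in the first term and dominated convergence in the second.

\section{Special Cases}
\label{sec:special}

We now record the result for a general constant noise matrix and evaluate it for gradient systems.

\subsection{General Additive Noise}

\begin{corollary}
\label{cor:additive}
Let $n\geq2$, let $\sigma\in\bbR^{n\times n}$ be invertible, and suppose that the smooth drift $f$ satisfies Hypothesis~\ref{hyp:drift}.
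Then some rotation field makes $dx=f(x)dt+\sigma R(x)dW_t$ AS-IES.
The supremum of the achievable rates is
\begin{equation*}
\int\mu\big(-\sigma^{-1}\partial_xf\,\sigma\big)\,d\nu>0,
\end{equation*}
where $\nu$ is the invariant measure of this system.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\sigma^{-1}x$.
Hypothesis~\ref{hyp:drift} is preserved, with different $P$, $x_*$, and $r_*$.
\end{proof}

\subsection{Gradient Systems}

Let $s$ be constant and $f=-\nabla U$.
Hypothesis~\ref{hyp:drift} holds, for instance, if $U$ is a polynomial of degree at least two whose leading homogeneous part is positive away from the origin.
Then $\varrho\propto e^{-2U/s^2}$ and
\begin{equation*}
\lambda_\star=\int\lambda_{\max}(\nabla^2U)\,d\nu .
\end{equation*}

\begin{example}
Let $f(x)=-Ax$ with $A$ symmetric and positive definite.
Without rotation, the synchronization rate is the smallest eigenvalue of $A$.
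With rotation, every rate below the largest eigenvalue is achievable.
On the other hand, $\bbE z(t)=e^{-At}z(0)$ for every rotation field.
By Jensen's inequality, the improvement is therefore invisible in every $L^p$-norm with $p\geq1$.
\end{example}

\section{Further Discussions}
\label{sec:discussion}

\subsection{Contraction in a Distance}

Estimate \eqref{eqn:moment} can be recast as a contraction inequality without overshoot, of the kind studied in \cite{KLS26}.
The resulting distance is not a Finsler distance.

\begin{proposition}
\label{prop:distance}
In the setting of Theorem~\ref{thm:main}-(a), let $R$, $p$, and $c$ be as stated there.
\begin{enumerate}[label=(\alph*),nosep]
\item There is a distance $\sfd$ on $\bbR^n$, comparable to $|\xi_1-\xi_2|^p$ on each bounded set, such that
\begin{equation*}
\bbE\,\sfd(x_1(t),x_2(t))\leq e^{-ct/2}\,\sfd(\xi_1,\xi_2).
\end{equation*}
\item If also $\limsup_{|x|\to\infty}\mu(\partial_xf(x))<0$, then there are $C,c'>0$ such that $\bbE|z(t)|^p\leq Ce^{-c't}|\xi_1-\xi_2|^p$ for all $t\geq0$ and all $\xi_1,\xi_2$.
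\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\sfd(\xi_1,\xi_2)\coloneqq\int_0^\infty e^{cu/2}\,\bbE|z(u)|^pdu$.
The triangle inequality holds because $p<1$ and all trajectories are driven by the same noise.
The contraction inequality follows from the Markov property, and the upper bound on $\sfd$ from \eqref{eqn:moment}.
For initial conditions in a bounded set, $\ln|z|$ changes by less than $1$ during a fixed short time with probability at least $\frac12$.
This gives the lower bound.

(b) The assumption implies $z^\top(f(x_2)-f(x_1))\leq-c_1|z|^2+C|z|$ for some $c_1>0$.
Since $\Sigma$ is bounded, there is $c'\in(0,c]$ such that $\scrL^{(2)}|z|^p\leq-c'|z|^p$ when $|z|$ is large.
After decreasing $c'$, the same holds when $|z|$ is bounded and $|x_1|$ is large.
Indeed, then $\Sigma=0$, and $\mu(\partial_xf)$ is uniformly negative on the segment from $x_1$ to $x_2$.
So the inequality holds outside a compact set of pairs.
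If $\tau$ is the entrance time to this set, the strong Markov property and \eqref{eqn:moment} give
\begin{align*}
e^{c't}\,\bbE|z(t)|^p&\leq C\,\bbE\big[e^{c'(t\wedge\tau)}|z(t\wedge\tau)|^p\big]\\
&\leq C|z(0)|^p .
\end{align*}
This is the claimed bound.
\end{proof}

\subsection{The Role of Constant Noise Intensity}

The road coloring theorem has no exceptions among irreducible aperiodic chains.
Its analogue for elliptic diffusions does have exceptions once the noise intensity varies.

\begin{proposition}
\label{prop:counterexample}
There is a planar system satisfying Hypotheses~\ref{hyp:noise} and~\ref{hyp:drift} with $\lambda_\star<0$.
For this system, $\bbP(z(t)\to0)=0$ for every rotation field and all $\xi_1\neq\xi_2$.
\end{proposition}

\begin{proof}
Identify $x\in\bbR^2$ with $\zeta\in\mathbb C$, and let $U\coloneqq(|\zeta^2-1|^2-1)^2$.
Let $u_1>1$, and let $g$ be smooth, with $g'>0$ on $[0,u_1)$ and $g'=0$ on $[u_1,\infty)$.
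For $K>0$, put
\begin{equation*}
s^2\coloneqq e^{-Kg(U)},\qquad f\coloneqq-s^2\nabla U .
\end{equation*}
Both hypotheses hold, with $H=|x|^2/2$, and $\varrho\propto s^{-2}e^{-2U}$.
Hence $\lambda_\star$ has the sign of
\begin{equation*}
\mathcal I_K\coloneqq\int\mu\big(\nabla^2U-Kg'(U)\nabla U\nabla U^\top\big)e^{-2U}dx .
\end{equation*}
Let $K\uparrow\infty$.
Where $U<u_1$ and $\nabla U\neq0$, the logarithmic norm decreases to the second derivative of $U$ in the direction tangent to the level curve.
This equals $\kappa|\nabla U|$, where $\kappa$ is the signed curvature of the boundary of the sublevel set.
By the coarea formula and the Gauss--Bonnet theorem,
\begin{align*}
\lim_{K\to\infty}\mathcal I_K=2\pi&\int_0^{u_1}\mathrm{Eu}(u)\,e^{-2u}du\\
&+\int_{\{U\geq u_1\}}\mu(\nabla^2U)e^{-2U}dx,
\end{align*}
where $\mathrm{Eu}(u)$ is the Euler characteristic of $\{U\leq u\}$.
This set is a disk with two holes for $0<u<1$ and a disk for $u>1$.
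As $u_1\to\infty$, the right-hand side therefore tends to $\pi(2e^{-2}-1)<0$.
So $\lambda_\star<0$ if first $u_1$ and then $K$ is large.

The last claim follows from Theorem~\ref{thm:main}-(b), because $z(t)\to0$ implies $\limsup_t t^{-1}\ln|z(t)|\leq0$.
\end{proof}

\subsection{Recovering the State from the Noise}

The road coloring problem arose from a question about coding one stationary system by another \cite{AGW77}.
Related results show that stationary Brownian motion on a compact manifold has a Brownian filtration \cite{ES99,Arn99}.
In our setting, such a coding is carried out by a smooth time-invariant SDE.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}-(a), let $(x(t))_{t\in\bbR}$ be the stationary diffusion with generator $\scrA$, and define $dW\coloneqq s^{-1}R^\top(dx-f\,dt)$.
Then $W$ is an $n$-dimensional Wiener process.
For every $t$, its increments up to time $t$ generate the same $\sigma$-algebra as $(x(u))_{u\leq t}$, up to null sets.
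\end{proposition}

\begin{proof}
By L\'evy's characterization, $W$ is a Wiener process in the filtration of $x$, and $x$ solves \eqref{eqn:sde}.
For $u<t$, let $y_u$ solve \eqref{eqn:sde} with $y_u(u)=0$.
Then $y_u(t)$ is a function of the increments of $W$ on $[u,t]$.
Conditioning on $x(u)$, whose law is $\nu$, and using \eqref{eqn:moment} and dominated convergence, we get $\bbE[1\wedge|x(t)-y_u(t)|^p]\to0$ as $u\to-\infty$.
Thus $x(t)$ is a function of the past increments of $W$.
The reverse inclusion holds by the definition of $W$.
\end{proof}

\section{Application}
\label{sec:application}

Oscillators and chaotic systems are named in \cite{KLS26} as open targets for the contraction approach.
We apply Theorem~\ref{thm:main} to one example of each, with constant $s>0$.

\subsection{An Oscillator with Shear}

Consider the Hopf normal form on $\mathbb C\cong\bbR^2$,
\begin{equation*}
f(\zeta)=(\alpha+i\omega)\zeta-(a+ib)|\zeta|^2\zeta,\qquad a>0 .
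\end{equation*}
For $R\equiv I$, the top Lyapunov exponent is positive when the shear $|b|$ is large and the other parameters are fixed \cite{Bax24}; see also \cite{CE23}.

Hypothesis~\ref{hyp:drift} holds with $H=|\zeta|^2/2$.
The invariant density is proportional to $\exp\big((\alpha|\zeta|^2-\frac a2|\zeta|^4)/s^2\big)$, which does not depend on $b$.
The symmetric part of the Jacobian has eigenvalues $\alpha-2a|\zeta|^2\pm\sqrt{a^2+b^2}\,|\zeta|^2$.
Therefore,
\begin{equation*}
\lambda_\star=\big(2a+\sqrt{a^2+b^2}\big)\int|\zeta|^2d\nu-\alpha .
\end{equation*}
Thus the shear that makes the unrotated system chaotic also increases the optimal synchronization rate, asymptotically linearly in $|b|$.

\subsection{The Lorenz System}

Let $x=(x^{(1)},x^{(2)},x^{(3)})$ and
\begin{equation*}
f(x)=\begin{bmatrix}
10(x^{(2)}-x^{(1)})\\
x^{(1)}(28-x^{(3)})-x^{(2)}\\
x^{(1)}x^{(2)}-\frac83x^{(3)}
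\end{bmatrix}.
\end{equation*}
For $H=\frac12|x-38\bfe_3|^2$, we have
\begin{equation*}
-\partial_xH\,f=10(x^{(1)})^2+(x^{(2)})^2+\tfrac83x^{(3)}(x^{(3)}-38).
\end{equation*}
The Jacobian grows linearly, so Hypothesis~\ref{hyp:drift} holds.
Since $\bfe_1^\top\partial_xf\,\bfe_1=-10$, we have $\lambda_\star\geq10$.
Hence, for every noise intensity $s>0$ and every $\lambda\in(0,10)$, an arbitrarily small rotation of the noise makes the Lorenz system AS-IES with rate $\lambda$.

For these rates, the proof of Lemma~\ref{lem:core} needs only one large ball, the frame $(\{\bfe_2,\bfe_3\},\bfe_1)$, and no moves.
Inside that ball, \eqref{eqn:RN} becomes
\begin{equation*}
R=\exp\Big(\frac{K}{Ns}\big[2\sin(Nx^{(2)})J_1+\sin(2Nx^{(3)})J_2\big]\Big),
\end{equation*}
where $J_i=\bfe_{i+1}\bfe_1^\top-\bfe_1\bfe_{i+1}^\top$, and first $K$ and then $N$ is taken large.

\section{Conclusion}
\label{sec:conclusion}

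For smooth systems in dimension $n\geq2$ that satisfy Hypothesis~\ref{hyp:drift} and have nondegenerate additive noise, we determined the supremum of the synchronization rates obtainable by rotating the noise.
It is always positive.
Within this class, the law of a single trajectory is thus never an obstacle to synchronization, and no additional source of noise is needed.
For planar systems whose isotropic noise intensity varies on a bounded set, the sign of the same quantity decides whether exponential synchronization can be achieved, and both signs occur.

Three questions are left open.
The first is the optimal rate for state-dependent noise in dimension $n\geq3$, where our construction loses the constant frames on which it relies.
The second is the case of degenerate noise, as in kinetic Langevin dynamics.
The third is to decide which systems admit a rotation that is $L^p$-contracting in a Finsler distance for some $p\geq1$.

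\appendix

\section{Technical Lemmas}
\label{appendix:lemmas}

Hypotheses~\ref{hyp:noise} and~\ref{hyp:drift} are assumed in this appendix.

\begin{lemma}
\label{lem:weight}
Let $q$ be continuous, with $|q|\leq Cm$ and $\int q\,d\nu<0$.
Then there exist $\gamma,c>0$ and a smooth $h$, equal to $\gamma H$ outside a ball, such that $\scrA h+q\leq-cw$.
\end{lemma}

\begin{proof}
Since $\scrA H\in L^1(\nu)$, we can choose $\gamma>0$ with $\int(q+\gamma\scrA H)d\nu<0$.
By \eqref{eqn:w}, the function $g\coloneqq(q+\gamma\scrA H)/w$ extends continuously to the compact space $X\coloneqq\bbR^n\cup\{\infty\}$, with $g(\infty)=-\gamma$.
It suffices to find $u\in C_c^\infty(\bbR^n)$ with $g+\scrA u/w<0$ on $X$, and to take $h=\gamma H+u$.

Suppose that there is no such $u$.
Then the affine space $\{g+\scrA u/w\}$ misses the open convex cone of strictly negative functions in $C(X)$.
The Hahn--Banach and Riesz theorems give a probability measure $\omega$ on $X$ such that $\int g\,d\omega\geq0$ and $\int w^{-1}\scrA u\,d\omega=0$ for all $u\in C_c^\infty$.
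By Echeverr\'ia's theorem \cite[Ch.~4, Thm.~9.17]{EK86}, a probability measure that annihilates $\scrA C_c^\infty$ is the marginal of a stationary solution of the martingale problem for $\scrA$.
That problem is well posed, so such a measure equals $\nu$.
Hence $\omega=aw\nu$ on $\bbR^n$ for some $a\geq0$, and
\begin{equation*}
\int g\,d\omega=a\int(q+\gamma\scrA H)d\nu-\gamma\,\omega(\{\infty\})<0 .
\end{equation*}
This is a contradiction.
\end{proof}

\begin{lemma}
\label{lem:reach}
Let $R$ be given by \eqref{eqn:twist}, with $\|\theta A\|\leq1$.
For all $\xi_1,\xi_2\in\bbR^n$ and $\epsilon>0$, there is $t>0$ such that $\bbP(|x_1(t)|+|x_2(t)|<\epsilon)>0$.
\end{lemma}

\begin{proof}
Consider the control system
\begin{equation}
\label{eqn:control}
\dot x_i=s(x_i)R(x_i)u,\qquad i=1,2,
\end{equation}
with a common piecewise smooth control $u$.
Let $\mathcal O$ be the closure of the set of pairs reachable from $(\xi_1,\xi_2)$.
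By continuity, $\mathcal O$ is invariant under \eqref{eqn:control}.
By the support theorem \cite{SV72}, applied after localization, the pair diffusion stays in any neighborhood of a trajectory of the associated control system with positive probability.
That system is \eqref{eqn:control} plus a drift, whose effect vanishes when a control is run sufficiently fast.
It therefore suffices to show that $(0,0)\in\mathcal O$.

Under \eqref{eqn:control}, either point can be steered along any prescribed path, while the other moves at a comparable speed.
Let $B\coloneqq\{|x|\leq r_1\}$, and call a pair \emph{exterior} if both points lie outside $B$.
The set $\mathcal O$ contains an exterior pair: steer $x_1$ very far away and then, if necessary, steer $x_2$ straight out of $B$.
Exterior pairs move by translation, and the complement of the union of two closed balls is connected for $n\geq2$.
So if $\mathcal O$ contains one exterior pair with difference $z=x_2-x_1$, it contains all of them.
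The set $\mathcal D$ of these differences is thus nonempty and closed.
Let $z\in\mathcal D$ have minimal length.
If $z=0$, we can steer the two coinciding points to the origin, and the proof is finished.

Suppose that $z\neq0$.
Let $\mathcal N$ be an open ball centered at $r_1z/|z|$, with radius much smaller than $1\wedge|z|$.
Start from a pair $(y_0,y_0+z)$ with $y_0\in\mathcal N\setminus B$.
Steer $x_1$ straight to a point $y\in\mathcal N$, around a small coordinate square of side $a$, and back along the same segment.
Meanwhile, $x_2$ stays outside $B$ and obeys $\dot x_2=R(x_1)^\top\dot x_1$.
The final difference is $z+\Delta\in\mathcal D$, where
\begin{equation*}
\Delta=\oint R^\top dx=O(a^2),\qquad z^\top\Delta=\oint(Rz)^\top dx,
\end{equation*}
and the integrals are taken around the square.
Minimality gives $|z+\Delta|\geq|z|$ for both orientations of the square.
Letting $a\to0$, we conclude that $X\coloneqq Rz$ has a symmetric Jacobian on $\mathcal N$.

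Since $|X|$ is constant, $(\partial_xX)X=(\partial_xX)^\top X=0$.
Hence $X$ is constant along its integral curves in $\mathcal N$, and these are straight.
As $X=z$ on $\mathcal N\setminus B$, we have $X=z$ on every chord of $\mathcal N$ that is parallel to $z$ and meets $\mathcal N\setminus B$.
These chords cover a neighborhood of the center of $\mathcal N$.
Because $\theta A$ is skew-symmetric with norm at most $1$, the equality $\exp(\theta A)z=z$ implies $\theta Az=0$.
Therefore
\begin{equation*}
A(x)z=\big((\bfe_1^\top z)I-\bfe_1z^\top\big)x
\end{equation*}
vanishes on a nonempty open set, and so $(\bfe_1^\top z)I=\bfe_1z^\top$.
The right-hand side has rank one, which is impossible for $n\geq2$.
\end{proof}

\end{document}
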